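# The Complexity of the Exact Penalty Threshold for Piecewise Linear Interval-Valued Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** The threshold of the exact $l_1$ penalty function method is the least number above which every penalty parameter reproduces the whole set of LU-optimal solutions. We determine the cost of finding it for piecewise linear objective functions that are bounded below and for affine constraints. For a real-valued convex objective function, two linear programs suffice. With a single interval coefficient, comparing the threshold with a given number is strongly coNP-complete, and computing it is $\mathrm{FP}^{\mathrm{NP}}$-complete. For linear programs over a polytope with interval costs and variables of unrestricted sign, the comparison is $\Pi_2^p$-complete. In the convex case, we compute a parameter that does not exceed the threshold and is exact up to a relative error $\varepsilon$, in time $\varepsilon^{-1/2}$ times a polynomial. Under the Strong Exponential Time Hypothesis, the exponent $1/2$ is optimal. For a fixed number $k$ of criteria, given a bound on their range over the solution set, the optimal exponent is $(k-1)/2$ under the same hypothesis.

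**Keywords** Interval-valued optimization problem · Exact $l_1$ penalty function method · Threshold of the penalty parameter · LU-optimal solution · Computational complexity

**Mathematics Subject Classification** 90C60 · 90C29 · 90C25 · 49M30

## 1 Introduction

When only bounds on the coefficients of an objective function are known, its values are intervals. Steuer [1] and Ishibuchi and Tanaka [2] studied linear problems of this kind. Wu [3] developed optimality conditions for the LU order, which compares two intervals endpoint by endpoint. Since this order is partial, a problem usually has a whole curve of LU-optimal values.

The exact penalty function method of Eremin [4] and Zangwill [5] removes constraints by adding a multiple of their violation to the objective function. Its user has to choose this multiple. A small one changes the solution set, and a needlessly large one makes the penalized problem badly scaled. For a scalar convex problem, the borderline value is the least maximum norm of a Lagrange multiplier vector (see Bertsekas [6]).

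Jayswal and Banerjee [7] applied the method to differentiable interval-valued problems, and Antczak [8] to convex nondifferentiable ones. Khatri and Prasad [9] treated several interval-valued objectives, and Ye [10] derived multiobjective exactness from error bounds. By [8, Theorem 3.1], a Karush-Kuhn-Tucker point solves the penalized problem once the parameter reaches its Lagrange multipliers. Corollary 3.2 of [8] asserts that one threshold serves the whole solution set, but does not give its value. The multipliers change along the solution set, so it is natural to ask whether this threshold can be found efficiently.

Other questions about problems with one parameter are known to be difficult. Murty [11] showed that a parametric linear program can have exponentially many breakpoints. Pardalos and Vavasis [12] proved that quadratic programming with one negative eigenvalue is NP-hard. The works closest to ours are those of Disser and Skutella [13] and of Sugishita and Carvalho [14]. The first proves that it is NP-hard to decide whether a parametric minimum cost flow ever uses a given arc. The second proves NP-hardness of bilevel linear programming with one upper-level variable. These results suggest that the threshold is hard to compute. To our knowledge, neither its precise complexity nor the optimal running time for approximating it has been determined.

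In this paper, we settle both questions for piecewise linear objective functions that are bounded below and for affine constraints. For convex problems, we prove strong coNP-completeness of the decision problem, already with one interval coefficient and one constraint, and $\mathrm{FP}^{\mathrm{NP}}$-completeness of computing the value. We then give two algorithms. The first finds the threshold with $O(N)$ linear programs, where $N$ is the number of vertices of the curve of LU-optimal values. The second, for a fixed number $k$ of criteria, evaluates the multiplier bound at $O(\varepsilon^{-(k-1)/2})$ weights and returns a parameter that is exact up to a relative error $\varepsilon$. Our main result is that, under the Strong Exponential Time Hypothesis, no algorithm improves either exponent. This is not a bound on the size of the output, which is a single number. Finally, we consider a nonconvex class, as proposed in [8]. For linear programs over a polytope with interval costs and variables of unrestricted sign, we prove $\Pi_2^p$-completeness.

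Two of our tools are borrowed. Describing a convex curve by repeated folding is an idea of Ben-Tal and Nemirovski [15], and the approximation of a parabola that we use is that of Yarotsky [16]. Our choice of weights adapts Dudley's approximation of convex bodies [17].

## 2 Preliminaries and the Threshold of the Penalty Parameter

For $a\in\mathbb R$, let $a^+=\max\{a,0\}$ and $a^-=\max\{-a,0\}$. Vectors are compared componentwise, $\|\cdot\|$ is the Euclidean norm, and $e=(1,\dots,1)$. We identify an interval $[a^L,a^U]$ with the vector $(a^L,a^U)$, so that $\le_{LU}$ becomes $\le$. For real $x$, the interval $[\alpha,\beta]x$ has endpoints $\frac12(\alpha+\beta)x\mp\frac12(\beta-\alpha)|x|$.

We consider the problem

$$(P)\qquad \min f(x)=(f_1(x),\dots,f_k(x))\quad\text{s.t.}\quad x\in D=\{x\in S: g_i(x)\le0,\ i\in I,\ h_j(x)=0,\ j\in J\},$$

where $S\subset\mathbb R^n$ and $I,J$ are finite. The interval-valued problem is the case $k=2$ with $f_1=f^L\le f_2=f^U$. Larger $k$ covers several interval-valued objectives. For every $k$, we call $\bar x\in D$ *LU-optimal* if no $x\in D$ satisfies $f(x)\le f(\bar x)$ and $f(x)\ne f(\bar x)$. For $c\ge0$, the penalized problem is

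$$(P(c))\qquad \min_{x\in S}\ P(x,c)=f(x)+c\,p(x)e,\qquad p(x)=\sum_{i\in I}g_i(x)^++\sum_{j\in J}|h_j(x)|.$$

**Definition 2.1** A parameter $c$ is *exact* if $(P)$ and $(P(c))$ have the same LU-optimal solutions. The *threshold* is

$$c^*=\inf\{\bar c\ge0:\text{ every } c>\bar c \text{ is exact}\}.$$

**Definition 2.2** Problem $(P)$ is *piecewise linear* if $S$ is a polyhedron (possibly $\mathbb R^n$), the constraints are affine, $D\neq\emptyset$, and each $f_l$ is bounded below on $S$ and has the form

$$f_l=\ell_{l0}+\sum_j\alpha_{lj}|\ell_j|$$

with affine $\ell_{l0},\ell_j$. It is *convex* if all $\alpha_{lj}\ge0$. Otherwise we require $S$ to be bounded. All data are rational, and $L$ denotes the length of the input.

For such a problem, put

$$A=f(D)+\mathbb R^k_+,\qquad B_c=P(S,c)+\mathbb R^k_+,\qquad \Delta(c)=\inf\{\delta\ge0: B_c+\delta e\subset A\}.$$

Thus, $\Delta(c)\le\delta$ means that for every $x\in S$ some feasible $y$ satisfies $f(y)\le P(x,c)+\delta e$.

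The sets $A\subset B_c$ are finite unions of polyhedra and are bounded below. Hence, every point of either set lies above a minimal point of that set: minimize the sum of the coordinates over the compact part below the given point. The minimal points are the values of the LU-optimal solutions.

**Proposition 2.1** *For a piecewise linear problem and $c\ge0$, we have $c^*\le c$ if and only if $B_c=A$, that is, if and only if $\Delta(c)=0$.*

*Proof* Let $B_c=A$ and $c'>c$. For each $x\in S\setminus D$, there is $y\in D$ with $f(y)\le P(x,c)$. Then $f(y)$ is smaller than $P(x,c')$ in every component. Thus, no infeasible point solves $(P(c'))$, and a point dominated by an infeasible point is also dominated by a feasible one. Since $P(\cdot,c')=f$ on $D$, the parameter $c'$ is exact.

Conversely, let $c^*\le c$. For $c'>c$, all minimal points of $B_{c'}$ are values of feasible points. Hence, $P(x,c')\in A$ for all $x\in S$. Since $A$ is closed, letting $c'\downarrow c$ gives $B_c=A$. ∎

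Now let $(P)$ be convex, and let $\Lambda=\{\lambda\in\mathbb R^k_+:\langle\lambda,e\rangle=1\}$. For $\lambda\in\Lambda$, define

$$v(\lambda)=\min_{x\in D}\langle\lambda,f(x)\rangle,\qquad \gamma(\lambda)=\min\{c\ge0:\langle\lambda,f\rangle+cp\ge v(\lambda)\text{ on }S\}.$$

With one extra variable for each absolute value, $v(\lambda)$ is the value of a linear program. The dual of its penalized version is its own dual with the added bounds $\mu_i\le c$ and $|\vartheta_j|\le c$ on the multipliers of $g_i$ and $h_j$. Therefore, $\gamma(\lambda)$ is the least value of $\max\{\mu_i,|\vartheta_j|\}$ over the dual optimal solutions. This is the quantity that appears in [8, Theorem 3.1]. It is finite and is found by solving two linear programs.

**Proposition 2.2** *For a convex piecewise linear problem, $c^*=\max_{\lambda\in\Lambda}\gamma(\lambda)$. The maximum is attained at the normal of a facet of $A$.*

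*Proof* The set $A$ is a polyhedron with recession cone $\mathbb R_+^k$. It is the intersection of the half-spaces $\{b:\langle\lambda,b\rangle\ge v(\lambda)\}$, $\lambda\in\Lambda$, and the facet normals suffice. Such a half-space contains $B_c$ exactly when $c\ge\gamma(\lambda)$. Now apply Proposition 2.1. ∎

In particular, for $k=1$ the threshold is computable in polynomial time.

We use the following standard facts. Linear and convex quadratic programs are solvable exactly in polynomial time [18, 19]. A polyhedron given by inequalities of polynomial encoding length is generated by points and directions of polynomial encoding length, and conversely [18, Theorem 10.2]. The Strong Exponential Time Hypothesis (SETH) [20] implies that, for no $\delta>0$, satisfiability of CNF formulas $\Phi$ with $\nu$ variables is decidable in time $2^{(1-\delta)\nu}|\Phi|^{O(1)}$.

## 3 The Complexity of the Threshold for an Interval-Valued Optimization Problem

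In this section, we first construct a problem whose LU-optimal solutions run through all truth assignments of a formula. Each assignment will produce a signal of order $4^{-m}$ on a convex curve with at most $2^m$ pieces. This relation gives the sharp exponents.

Fix $m\ge1$ and let $T(t)=2|t|-1$. For $r=(r_0,\dots,r_m)\in\mathbb R^{m+1}$, $1\le i\le m$ and $\sigma=\pm1$, put

$$Y_{i,\sigma}(r)=r_i+1+2\sigma r_{i-1},\qquad s_i(r)=\min_\sigma Y_{i,\sigma}(r)=r_i-T(r_{i-1}),\qquad Q(r)=\sum_{i=1}^m4^{-i}(r_i+1).$$

Further, let $r(t)=(t,T(t),\dots,T^m(t))$ and $q(t)=Q(r(t))$.

**Lemma 3.1**

(a) *For every $r\in\mathbb R^{m+1}$,*

$$Q(r)\ge q(r_0)+\sum_{i=1}^m2^{-m-i}s_i(r)^+-\sum_{i=1}^m s_i(r)^-.\tag{1}$$

(b) *The function $q$ is convex, has at most $2^m$ linear pieces, and is Lipschitz with constant $1-2^{-m}$.*

(c) *For each $\xi\in\{\pm1\}^m$, there is $t_\xi$ such that $r=r(t_\xi)$ lies in $(-1,1)^{m+1}$ and, for all $i$,*

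$$Y_{i,-\xi_i}(r)=0,\qquad 2^{-m-i}Y_{i,\xi_i}(r)\ge4^{-m}.$$

*Proof* (a) Let $H_i(u)=\sum_{j=i}^m4^{-j}(T^{j-i}(u)+1)$ and $H_{m+1}=0$. Then $H_i(u)=4^{-i}(u+1)+H_{i+1}(T(u))$ and $q=H_1\circ T$. Telescoping gives

$$Q(r)-q(r_0)=\sum_{i=1}^m\big[H_i(r_i)-H_i(T(r_{i-1}))\big].$$

The iterate $T^j$ is $2^j$-Lipschitz. Hence, the terms of $H_i$ with $j>i$ have total Lipschitz constant at most $4^{-i}-2^{-m-i}$. All difference quotients of $H_i$ therefore lie in $[2^{-m-i},1]$, which proves (1).

(b) By (1), $q(t)$ is the minimum of the affine function $Q$ subject to $r_0=t$ and all $Y_{i,\sigma}(r)\ge0$. Thus, $q$ is convex. Its breakpoints are among the $2^m-1$ zeros of $T^0,\dots,T^{m-1}$, and its Lipschitz constant is at most $\sum_{i=1}^m4^{-i}2^i$.

(c) Put $r_m=0$ and $r_{i-1}=\xi_i(r_i+1)/2$. By backward induction, $|r_i|\le1-2^{i-m}$, and so $T(r_{i-1})=r_i$. Moreover, $Y_{i,-\xi_i}(r)=0$ and $Y_{i,\xi_i}(r)=2(r_i+1)\ge2^{i-m}$. Take $t_\xi=r_0$. ∎

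Now let $k\ge2$ and $d=k-1$. Let $\Phi$ be a CNF formula in variables $\xi_{b,i}\in\{\pm1\}$, where $1\le b\le d$ and $1\le i\le m$. A literal is a triple $a=(b,i,\sigma)$, which is true if $\xi_{b,i}=\sigma$. A clause $C$ is a set of literals. Give each literal an integer weight $\omega_a\ge0$, and let $\omega(\xi)$ be the total weight of the literals that are false under $\xi$.

The vector $x$ of unknowns consists of $r^1,\dots,r^d\in\mathbb R^{m+1}$, a scalar $w$, and scalars $y_{a,1},\dots,y_{a,2m+1}$ for each literal. For $a=(b,i,\sigma)$, we use the abbreviations

$$t_b=r^b_0,\qquad y_{a,0}=Y_{i,\sigma}(r^b),\qquad z_a=y_{a,m+i}.$$

The variable $y_{a,j}$ stands for $2^{-j}y_{a,0}$ and only serves to keep the data small. Define

$$Z_a=\sum_{j=1}^{2m+1}|2y_{a,j}-y_{a,j-1}|,\qquad Z=\sum_aZ_a,\qquad G=\sum_{a=(b,i,\sigma)}y_{a,2i+1},\qquad K_C=\sum_{a\in C}z_a,$$

$$R=Z+\sum_ay_{a,0}^-+\sum_C(w-K_C)^++(w-1)^++d\sum_b\big[(t_b-1)^++(t_b+1)^-\big].$$

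By induction on $j$,

$$|y_{a,j}-2^{-j}y_{a,0}|\le Z_a.\tag{2}$$

Problem $P(\Phi,\omega)$ has $S=\mathbb R^n$, the criteria

$$f_l=G-w+2R+\sum_{b=1}^d(2b-2d-1)(t_b+1)+2d\sum_{b<l}|t_b+1|,\qquad l=1,\dots,k,\tag{3}$$

and the constraints

$$w\le0,\qquad \omega_a(w-z_a)\le0\quad\text{for all }a\text{ with }\omega_a>0.$$

Note that $f_1\le\dots\le f_k$. For $k=2$, the objective function is

$$f=G-w+2R-(t+1)+[0,2]\,|t+1|,\tag{4}$$

so only one coefficient is a nondegenerate interval. For $\omega=0$, there is only one constraint.

For $t\in\mathbb R^d$, let $\psi(t)$ be the vector with components

$$\psi_l(t)=\sum_bq(t_b)+\sum_b(2b-2d-1)(t_b+1)+2d\sum_{b<l}(t_b+1).$$

Each $\psi_l$ is $2d$-Lipschitz with respect to the $l_1$ norm. For $t\in[-1,1]^d$, let $x(t,w)$ be the point with $r^b=r(t_b)$, $y_{a,j}=2^{-j}y_{a,0}$ and the given $w$. Then $x(t,0)$ is feasible, $R$ vanishes there, and $f(x(t,0))=\psi(t)$.

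**Proposition 3.1** *Problem $P(\Phi,\omega)$ is convex and piecewise linear, with $A=\psi([-1,1]^d)+\mathbb R^k_+$. Its threshold is*

$$c^*=\max\Big\{\frac1{1+\omega(\xi)}:\ \xi\text{ satisfies }\Phi\Big\},\tag{5}$$

*where the maximum of the empty set is $0$. If $\Phi$ is satisfiable and $\omega=0$, then*

$$\Delta(c)\ge(1-c)4^{-m}.\tag{6}$$

*Proof* Take any $x$. Let $\hat t$ be the point of $[-1,1]^d$ nearest to $t$, and put

$$\Theta=\sum_{b,i}2^{-m-i}s_i(r^b)^+,\qquad w'=w-\Theta-Z-\sum_C(w-K_C)^+\le w.$$

By (2) and (1),

$$G\ge\sum_bQ(r^b)-Z\ge\sum_bq(t_b)+\Theta-Z-\sum_ay_{a,0}^-.$$

The last sum in $R$ contributes $2d\|t-\hat t\|_1$ to (3). Using the Lipschitz property of $\psi$, we obtain

$$f(x)\ge\psi(\hat t)+\big((w-1)^+-w'\big)e.\tag{7}$$

Hence, $f(x)\ge\psi(\hat t)-e$ everywhere, and $f(x)\ge\psi(\hat t)$ whenever $w\le0$. Together with $2u^\pm=|u|\pm u$, this proves the first assertion.

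Let $c_0$ be the right-hand side of (5). We claim that $c_0p(x)\ge w'$, and we may assume that $w'>0$. Choose $\xi$ such that $Y_{i,-\xi_{b,i}}(r^b)=s_i(r^b)$ for all $b,i$. By (2), every set $F$ of literals that are false under $\xi$ satisfies

$$\sum_{a\in F}z_a\le\Theta+Z.\tag{8}$$

If a clause $C$ contained only false literals, (8) would give $w'\le w-K_C-(w-K_C)^+\le0$. Therefore, $\xi$ satisfies $\Phi$. Also by (8), $w-z_a\ge w'$ for each false literal $a$. Thus, $p(x)\ge(1+\omega(\xi))w'$, and the claim follows. By (7), $P(x,c_0)\ge\psi(\hat t)$. Proposition 2.1 yields $c^*\le c_0$.

Next, we show that

$$\psi(t)-\delta e\notin A\qquad\text{for all }t\in[-1,1]^d,\ \delta>0.\tag{9}$$

Choose $\theta_b\in-\partial q(t_b)\subset[-1,1]$. The numbers $(2d-2b+1+\theta_b)/(2d)$ lie in $[0,1]$ and are nonincreasing in $b$. Hence, they equal $\sum_{l>b}\lambda_l$ for some $\lambda\in\Lambda$. Then

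$$\langle\lambda,\psi(t')\rangle=\sum_b\big[q(t'_b)+\theta_b(t_b'+1)\big],$$

and this function is minimized at $t'=t$. This proves (9).

Finally, let $\xi$ satisfy $\Phi$, and choose $t$ by applying Lemma 3.1(c) to each block. Let $0<w\le4^{-m}$. At $x(t,w)$, we have $z_a\ge w$ for true literals and $z_a=0$ for false ones. Consequently, at this point,

$$R=0,\qquad f=\psi(t)-we,\qquad p=(1+\omega(\xi))w.\tag{10}$$

Taking $w=4^{-m}$ and using (9), we get $\Delta(c)\ge\big(1-c(1+\omega(\xi))\big)4^{-m}$. This proves $c^*\ge c_0$ and (6). ∎

We can now classify the problem of finding the threshold exactly.

**Theorem 3.1** *For convex piecewise linear interval-valued problems, the following statements hold, even if only one coefficient is a nondegenerate interval.*

(a) *Deciding whether $c^*\le c$ is strongly coNP-complete. It remains so if $S=\mathbb R^n$, there is one constraint, and $c^*\in\{0,1\}$.*

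(b) *Computing $c^*$ is $\mathrm{FP}^{\mathrm{NP}}$-complete under metric reductions.*

(c) *It is NP-hard to distinguish $c^*\ge2^{n/2}$ from $c^*\le2$, even if $f^L$ and $f^U$ are linear, $S$ is a box, and all data are integers in $[-4,4]$.*

*Proof* (a) The set $B_c$ is the projection of an explicitly given polyhedron, and its recession cone is $\mathbb R_+^2$. Hence, $B_c=\operatorname{conv}V+\mathbb R^2_+$, where each point of $V$ has polynomial encoding length. Since $A$ is convex, $B_c\ne A$ implies that some point of $V$ lies outside $A$. Membership in $B_c\setminus A$ is checked by linear programming. Thus, the problem is in coNP.

For hardness, take $P(\Phi,0)$ with $d=1$ and $c=1/2$. Its data are integers bounded by a polynomial in $|\Phi|$. By (5), $c^*=1$ if $\Phi$ is satisfiable, and $c^*=0$ otherwise.

(b) The facet normals of $A$ have polynomial encoding length. By Proposition 2.2, so does $c^*$. It is therefore found by bisection with an oracle for (a), followed by rounding with continued fractions.

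Krentel [21] proved that finding the lexicographically largest satisfying assignment, or reporting that there is none, is $\mathrm{FP}^{\mathrm{NP}}$-complete under metric reductions. Take $d=1$, $\omega_{(1,i,1)}=2^{m-i}$ and $\omega_{(1,i,-1)}=0$. By (5), $c^*=0$ if $\Phi$ is unsatisfiable. Otherwise, the binary digits of $1/c^*-1$ mark the entries $-1$ of that assignment.

(c) Let $d=1$, and let $M$ be the number of variables of $P(\Phi,0)$. Add variables $w_1,\dots,w_M$ and write $w_0=w$. Let $S$ be the box in which $|t|\le1$ and all other variables lie in $[-4,4]$. Minimize $G-w+[-1,1](t+1)$ subject to

$$2y_{a,j}=y_{a,j-1},\quad y_{a,0}\ge0,\quad w\le K_C,\quad w\le1,\quad 2w_j=w_{j-1},\quad w_M\le0,$$

for all indices. With $t+1$ as a variable in place of $t$, this problem has the required form, and $n=2M$.

On $S$, its objective function equals $f-2Re$ with $f$ from (4), and its penalty term is at least $R$. Feasible points have $R=0$ and $w\le0$. They include the points $x(t,0)$ extended by zeros. Hence, $A$ is the same as in Proposition 3.1.

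If $\Phi$ is unsatisfiable, then $f(x)\in A$ for all $x$, and so $c^*\le2$. Otherwise, extend the point in (10) by $w_j=2^{-j}w$. Its penalized value is $\psi(t)-(1-c2^{-M})we$. By (9), $c^*\ge2^M$. ∎

The next result follows directly from parts (a) and (c).

**Corollary 3.1** *Consider convex piecewise linear interval-valued problems. Unless $\mathrm{NP}=\mathrm{coNP}$, the inequality $c^*\le c$ has no general certificate that can be checked in polynomial time. Unless $\mathrm P=\mathrm{NP}$, every polynomial-time rule that always returns a parameter $c\ge c^*$ returns $c\ge2^{n/2}$ on infinitely many problems with $c^*\le2$.*

We now give two algorithms. In the second one, the error is measured relative to a number $W>0$ such that each $f_l$ varies by at most $W$ on the set of LU-optimal solutions of $(P)$. Both $W$ and $\varepsilon$ are part of the input. For $k=2$, these variations are found by two lexicographic minimizations.

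**Theorem 3.2** *Let $(P)$ be convex and piecewise linear.*

(a) *If $k=2$ and $A$ has $N$ vertices, then $c^*$ is computable in time $N\,L^{O(1)}$.*

(b) *For fixed $k$, given $W$ and $\varepsilon\in(0,1)$, a parameter $\hat c$ satisfying*

$$\hat c\le c^*,\qquad\Delta(\hat c)\le\varepsilon W$$

*is computable in time $\varepsilon^{-(k-1)/2}L^{O(1)}$.*

*Proof* (a) The dichotomic search of Aneja and Nair [22] lists the vertices and edges of $A$ with $O(N)$ linear programs of polynomial size. Evaluate $\gamma$ at the $N+1$ facet normals and apply Proposition 2.2.

(b) Adding constants to the criteria changes none of $c^*$, $\gamma$ and $\Delta$. Thus, we may assume that $\min_Df_l=0$ for each $l$. All minimal points of $A$ then lie in $[0,W]^k$.

Put $h=W/\lceil\sqrt{k/\varepsilon}\,\rceil$. For each nonempty $U\subset\{1,\dots,k\}$, let $\Lambda_U$ consist of the weights supported in $U$. Let $\mathcal G_U$ consist of the vectors of $(h\mathbb Z\cap[-2W,2W])^U$ whose first coordinate is zero, extended by zeros outside $U$. For each $u\in\mathcal G_U$, compute

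$$\lambda_{U,u}=\arg\max_{\lambda\in\Lambda_U}\Big\{v(\lambda)-\langle\lambda,u\rangle-\frac W2\|\lambda\|^2\Big\}.\tag{11}$$

The dual of the linear program defining $v(\lambda)$ is jointly linear in $\lambda$ and the dual variables. Hence, (11) is a convex quadratic program. There are $O(\varepsilon^{-(k-1)/2})$ pairs $(U,u)$. Return $\hat c=\max_{U,u}\gamma(\lambda_{U,u})$. By Proposition 2.2, $\hat c\le c^*$.

Take $b\in B_{\hat c}$. Let $\delta=\max_{\lambda\in\Lambda}(v(\lambda)-\langle\lambda,b\rangle)$ be attained at $\bar\lambda$, and let $U$ be the support of $\bar\lambda$. Then $b+\delta e\in A$, so some minimal point $a$ of $A$ satisfies $a\le b+\delta e$. Since

$$v(\bar\lambda)\le\langle\bar\lambda,a\rangle\le\langle\bar\lambda,b+\delta e\rangle=v(\bar\lambda),$$

we have $b_l+\delta=a_l\in[0,W]$ for $l\in U$. The numbers $b_l-W\bar\lambda_l$, $l\in U$, therefore differ from each other by at most $2W$. Consequently, there are $u\in\mathcal G_U$, $\kappa\in\mathbb R$ and a vector $z$ supported in $U$ such that

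$$u_l=b_l-W\bar\lambda_l+\kappa+z_l,\qquad|z_l|\le h,\qquad l\in U.$$

Let $\lambda=\lambda_{U,u}$. Comparing the values of (11) at $\lambda$ and $\bar\lambda$, we get

$$v(\lambda)-\langle\lambda,b\rangle\ge\delta+\langle\lambda-\bar\lambda,z\rangle+\frac W2\|\lambda-\bar\lambda\|^2\ge\delta-\frac{\|z\|^2}{2W}.$$

The left-hand side is nonpositive, because $\hat c\ge\gamma(\lambda)$ and $b\in B_{\hat c}$. Hence, $\delta\le kh^2/(2W)\le\varepsilon W$. ∎

The main result of the paper states that both exponents are optimal.

**Theorem 3.3** *Assume SETH and let $\delta>0$. The following statements hold for convex piecewise linear problems, even with $S=\mathbb R^n$, one constraint and $f_1\le\dots\le f_k$.*

(a) *For $k=2$, no algorithm computes $c^*$ in time $N^{1-\delta}L^{O(1)}$.*

(b) *For each fixed $k\ge2$, no algorithm running in time $\varepsilon^{-(k-1)/2+\delta}L^{O(1)}$ always returns a parameter $c\ge0$ with $c\le c^*+\frac12$ and $\Delta(c)\le\varepsilon W$.*

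*Proof* We may assume that $\delta<1/2$. Let $\Phi$ have $\nu$ variables, and put $d=k-1$ and $m=\lceil\nu/d\rceil$. Add unused variables and construct $P(\Phi,0)$. Its size is polynomial in $|\Phi|$.

(a) Here $d=1$. Lemma 3.1(b) and Proposition 3.1 give $N\le2^\nu+1$. By (5), the algorithm would decide satisfiability in time $2^{(1-\delta)\nu}|\Phi|^{O(1)}$, contrary to SETH.

(b) All LU-optimal values lie in $\psi([-1,1]^d)$. Thus, $W=4d^2$ is admissible. Take $\varepsilon=4^{-m}/(4W)$. If $\Phi$ is unsatisfiable, then $c^*=0$ and the algorithm returns $c\le1/2$. If $\Phi$ is satisfiable, then (6) and $\Delta(c)\le4^{-m}/4$ force $c\ge3/4$. Hence, satisfiability is decided in time

$$\varepsilon^{-d/2+\delta}|\Phi|^{O(1)}\le2^{(1-2\delta/d)\nu}|\Phi|^{O(1)},$$

contrary to SETH. ∎

**Remark 3.1** For interval-valued problems, the optimal exponent is $1/2$, and one interval coefficient already forces it. Since the criteria (3) are ordered, they can be grouped into intervals. Hence, under SETH, the optimal exponent for $j$ interval-valued objectives is $j-\frac12$.

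We now turn to a nonconvex class. If a variable with a nondegenerate interval cost changes sign, then the lower endpoint of $\sum_j[\alpha_j,\beta_j]x_j$ is no longer convex. This raises the problem by one level of the polynomial hierarchy.

**Theorem 3.4** *For piecewise linear interval-valued problems that need not be convex, deciding whether $c^*\le c$ is $\Pi_2^p$-complete. It remains so if $f(x)=\sum_j[\alpha_j,\beta_j]x_j$, the set $S$ is a polytope, there is one penalized constraint, and $c=0$.*

*Proof* By Proposition 2.1, the question is whether for all $x\in S$ there is $y\in D$ with $f(y)\le P(x,c)$. With extra variables for the absolute values, this is a $\forall\exists$ sentence over the reals built from rational linear inequalities. Sontag [23] proved that deciding such sentences is in $\Pi_2^p$.

For hardness, we use the $\Pi_2^p$-complete problem [24] of deciding the sentence

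$$\forall\xi\in\{\pm1\}^m\ \ \exists\zeta\in\{\pm1\}^\nu:\ \Phi(\xi,\zeta),\tag{12}$$

where $\Phi$ is in CNF. Take variables $r\in\mathbb R^{m+1}$, $u\in\mathbb R^\nu$ and $w,z\in\mathbb R$, and write $t=r_0$. For a clause $C$, let $K_C$ now be the sum of $2^{-m-i}Y_{i,\sigma}(r)$ over its literals "$\xi_i=\sigma$" and of $1+\sigma u_j$ over its literals "$\zeta_j=\sigma$". Put

$$\eta(r)=\min_{0\le i\le m}2^{-m-i-1}(r_i+1).$$

Let $S$ be the polytope given by

$$|r_i|\le1,\quad|u_j|\le1,\quad Y_{i,\sigma}(r)\ge0,\quad0\le z\le1,\quad0\le w\le\eta(r),\quad w\le K_C+z,$$

for all indices. The only penalized constraint is $z\le0$, and

$$f=Q(r)-w+[-2,6](t+1)+\sum_{j=1}^\nu[-1,1]u_j.$$

This has the required form after shifting $t$ and dropping a constant. The midpoint and the radius of $f$ on $S$ are

$$\chi=Q(r)-w+2(t+1),\qquad\rho=4(t+1)+\|u\|_1.$$

Let $\Psi(t)=q(t)-\eta(r(t))+2(t+1)$. The function $\eta(r(t))$ is $2^{-m-1}$-Lipschitz. By Lemma 3.1(b), the slopes of $\Psi$ lie in $(1,3)$. Thus, both $\Psi(t)$ and $4t-\Psi(t)$ are strictly increasing.

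On $S$, we have $s_j(r)\ge0$ and, by induction, $|r_i-T^i(t)|\le\sum_{j\le i}2^{i-j}s_j(r)$. Hence, $\eta(r)\le\eta(r(t))+\frac12\sum_j2^{-m-j}s_j(r)$. Together with (1), this gives

$$\chi\ge\Psi(t)+\frac12\sum_{j=1}^m2^{-m-j}s_j(r)\quad\text{on }S.\tag{13}$$

Suppose that (12) is true, and take a point of $S$ with values $t,\chi,\rho$. We find a feasible point with radius $\rho$ and midpoint at most $\chi$.

If $\rho<\nu$, take $r=r(-1)$, $w=z=0$ and any $u\in[-1,1]^\nu$ with $\|u\|_1=\rho$. Since $\eta(r(-1))=0$, the midpoint is $\Psi(-1)\le\chi$.

If $\rho\ge\nu$, define $t'\in[-1,t]$ by $4(t'+1)+\nu=\rho$, and take $r=r(t')$. Choose $\xi$ with $\xi_ir_{i-1}\ge0$, so that $Y_{i,\xi_i}(r)=2(r_i+1)$. Choose $u\in\{\pm1\}^\nu$ such that $\Phi(\xi,u)$ holds, and put $w=\eta(r)$ and $z=0$. Every clause has a true literal, whose term in $K_C$ is at least $\eta(r)$. Hence, this point is feasible. Its midpoint is $\Psi(t')\le\Psi(t)\le\chi$.

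In both cases, the new value is LU-smaller than or equal to the old one. Thus, $B_0=A$ and $c^*=0$.

Suppose now that (12) fails at $\xi$, and let $\bar t=t_\xi$. The point with $r=r(\bar t)$, $u=(1,\dots,1)$, $w=\eta(r(\bar t))>0$ and $z=1$ belongs to $S$. Its midpoint is $\Psi(\bar t)$ and its radius is $4(\bar t+1)+\nu$. Assume that its value lies in $A$, and let a feasible point with values $t,\chi,\rho$ witness this.

Adding the two endpoint inequalities gives $\chi\le\Psi(\bar t)$. By (13), $t\le\bar t$. The inequality for the lower endpoints gives

$$4(\bar t+1)+\nu-\Psi(\bar t)\le\rho-\chi\le4(t+1)+\nu-\Psi(t).$$

Therefore, $t=\bar t$, $\|u\|_1=\nu$ and $\chi=\Psi(\bar t)$. By (13), $r=r(\bar t)$, and so $w=\eta(r(\bar t))>0$. But $u$ is a sign vector, and some clause $C$ is false under $(\xi,u)$. By Lemma 3.1(c), $K_C=0$. Since $z=0$, this contradicts $w\le K_C+z$. Hence, $B_0\ne A$ and $c^*>0$. ∎

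We illustrate the results by three examples. The first one shows how a satisfying assignment removes a LU-optimal solution.

**Example 3.1** Let $d=1$, $m=2$ and $\omega=0$, and let $\Phi$ require $\xi_1=1$ and $\xi_2=-1$. Then

$$q(t)=\tfrac12|t|+\tfrac18\big|2|t|-1\big|,\qquad t_\xi=\tfrac14.$$

Whenever $d=1$, the function $\psi_1$ is strictly decreasing and $\psi_2$ is strictly increasing. Hence, every point $x(t,0)$ is LU-optimal. The point $x(\frac14,0)$ has the value $[-\frac{17}{16},\frac{23}{16}]$. By (10), the penalized value at the infeasible point $x(\frac14,\frac1{16})$ is this interval shifted by $(c-1)/16$. Thus, $x(\frac14,0)$ does not solve $(P(c))$ for any $c<1$.

The next example shows why Proposition 2.2 has to range over all weights. One multiplier vector at each solution is not enough.

**Example 3.2** Let $M>0$, $S=[-1,1]$, $f(x)=[-1,1](x+1)$ and $h(x)=x/M$. The only feasible point is $0$. It satisfies the Karush-Kuhn-Tucker conditions with $\lambda=(\frac12,\frac12)$ and $\vartheta=0$, and it solves $(P(c))$ for every $c$. However, $\gamma(\lambda)=M|\lambda_1-\lambda_2|$, so $c^*=M$. Indeed, for $c<M$, the infeasible point $x=1$ uniquely minimizes the lower endpoint of $P(\cdot,c)$.

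The last example shows that, without a constraint qualification, even the existence of a threshold is hard to decide.

**Example 3.3** In $P(\Phi,0)$ with $d=1$, replace the constraint by $w^2\le0$. The set $A$ does not change. If $\Phi$ is unsatisfiable, then $f(x)\in A$ for all $x$. The first part of the proof of Proposition 2.1 then shows that every $c>0$ is exact. If $\Phi$ is satisfiable, the points in (10) have penalized values $\psi(t)-(w-cw^2)e$. For small $w>0$, they dominate the LU-optimal solution $x(t,0)$, so no $c$ is exact. Hence, deciding whether a convex interval-valued problem with one quadratic constraint has a finite threshold is coNP-hard.

## 4 Conclusions

We have determined the cost of finding the threshold of the exact $l_1$ penalty function method for piecewise linear problems. For linear programs over a polytope, the decision problem is in P for real costs, coNP-complete for interval costs on nonnegative variables, and $\Pi_2^p$-complete for interval costs on variables of unrestricted sign. In the convex case, evaluating Lagrange multipliers at suitably chosen weights gives the best exponents that SETH allows, both for the exact threshold with one interval-valued objective and for approximate exactness with a fixed number of criteria.

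The lower bounds concern the worst case and depend on the stated complexity hypotheses. We do not know whether the same exponents are optimal for well-conditioned strongly convex objective functions or for network constraints.

## References

1. Steuer, R.E.: Algorithms for linear programming problems with interval objective function coefficients. Math. Oper. Res. **6**, 333–348 (1981)
2. Ishibuchi, H., Tanaka, H.: Multiobjective programming in optimization of the interval objective function. Eur. J. Oper. Res. **48**, 219–225 (1990)
3. Wu, H.C.: The Karush–Kuhn–Tucker optimality conditions in an optimization problem with interval-valued objective function. Eur. J. Oper. Res. **176**, 46–59 (2007)
4. Eremin, I.I.: The penalty method in convex programming. Cybern. Syst. Anal. **3**, 53–56 (1967)
5. Zangwill, W.I.: Nonlinear programming via penalty functions. Manag. Sci. **13**, 344–358 (1967)
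6. Bertsekas, D.P.: Necessary and sufficient conditions for a penalty method to be exact. Math. Program. **9**, 87–99 (1975)
7. Jayswal, A., Banerjee, J.: An exact $l_1$ penalty approach for interval-valued programming problem. J. Oper. Res. Soc. China **4**, 461–481 (2016)
8. Antczak, T.: Exactness property of the exact absolute value penalty function method for solving convex nondifferentiable interval-valued optimization problems. J. Optim. Theory Appl. **176**, 205–224 (2018)
9. Khatri, J., Prasad, A.K.: Exact $l_1$ penalty function for nonsmooth multiobjective interval-valued problems. Kybernetika **60**, 652–681 (2024)
10. Ye, J.J.: The exact penalty principle. Nonlinear Anal. **75**, 1642–1654 (2012)
11. Murty, K.G.: Computational complexity of parametric linear programming. Math. Program. **19**, 213–219 (1980)
12. Pardalos, P.M., Vavasis, S.A.: Quadratic programming with one negative eigenvalue is NP-hard. J. Glob. Optim. **1**, 15–22 (1991)
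13. Disser, Y., Skutella, M.: The simplex algorithm is NP-mighty. ACM Trans. Algorithms **15**(1), Article 5 (2019)
14. Sugishita, N., Carvalho, M.: Complexity of bilevel linear and bilevel pricing problems with a single upper-level variable. arXiv:2510.21126 (2025)
15. Ben-Tal, A., Nemirovski, A.: On polyhedral approximations of the second-order cone. Math. Oper. Res. **26**, 193–205 (2001)
16. Yarotsky, D.: Error bounds for approximations with deep ReLU networks. Neural Netw. **94**, 103–114 (2017)
17. Dudley, R.M.: Metric entropy of some classes of sets with differentiable boundaries. J. Approx. Theory **10**, 227–236 (1974)
18. Schrijver, A.: Theory of Linear and Integer Programming. Wiley, Chichester (1986)
19. Kozlov, M.K., Tarasov, S.P., Khachiyan, L.G.: The polynomial solvability of convex quadratic programming. USSR Comput. Math. Math. Phys. **20**(5), 223–228 (1980)
20. Impagliazzo, R., Paturi, R.: On the complexity of $k$-SAT. J. Comput. Syst. Sci. **62**, 367–375 (2001)
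21. Krentel, M.W.: The complexity of optimization problems. J. Comput. Syst. Sci. **36**, 490–509 (1988)
22. Aneja, Y.P., Nair, K.P.K.: Bicriteria transportation problem. Manag. Sci. **25**, 73–78 (1979)
23. Sontag, E.D.: Real addition and the polynomial hierarchy. Inf. Process. Lett. **20**, 115–120 (1985)
24. Stockmeyer, L.J.: The polynomial-time hierarchy. Theor. Comput. Sci. **3**, 1–22 (1976)
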